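# Simulating Capacity-Dependent Policies in Polylogarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Rolling out a policy over a horizon $T$ takes $T$ serial policy evaluations. The Picard iteration of Farias et al. batches these evaluations, but its guarantee for fulfillment problems requires the policy to ignore how much capacity remains at an open node. Load balancing, pacing and dynamic bid prices all violate this requirement, and a one-node pacing rule already forces $T$ Picard iterations.

We present an algorithm, the Tube Iteration, that needs only substitutability: extra capacity at a node can attract an order but cannot send it elsewhere. For any fixed number of nodes, it simulates every such policy *exactly* in $\mathrm{polylog}\,T$ rounds, using $T\,\mathrm{polylog}\,T$ evaluations in total. It is deterministic, treats the policy as a black box, and allows adversarial demand. Without substitutability, any algorithm with this budget needs $T^{1-1/J-o(1)}$ rounds on $J$ nodes. The same method simulates every nonexpansive system in a Euclidean space of fixed dimension in polylogarithmically many rounds, with no smoothness or strict contraction.

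## 1. Introduction

Policy optimization for a supply chain spends most of its time on rollouts. A sample path contains millions of orders, and each decision requires an expensive policy evaluation at a state produced by all earlier decisions. Evaluations at *known* states can be batched. The basic question is how many batches are needed to recover one sample path, when the total number of evaluations must stay close to $T$.

Farias et al. (2025) give an answer for a class of *Fulfillment Optimization* (FO) policies: on $J$ nodes, their Picard iteration converges within $J+1$ iterations. Their Monotonicity assumption says that adding capacity to a node that already has some never changes a decision. Capacity therefore matters only at the $J$ moments when a node runs out.

A policy that manages capacity reacts to it at every step. Farias et al. study such policies experimentally and note that their theory does not apply. They also ask for a theory of convergence outside supply chains. This paper addresses both questions.

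### 1.1 Picard Iteration Falls Short

Take one node with capacity $T$, and accept order $t\in\{1,\dots,T\}$ exactly when fewer than $t/2$ units have been used. The true decisions alternate between accepting and rejecting. Run the Picard iteration with one order per process, starting from the all-reject cache. In each iteration, every order responds to the cached decisions for earlier orders.

After iteration $k$, the cache is correct through order $k$. It accepts all later orders if $k$ is odd and rejects them all if $k$ is even. This follows by induction. For even $k$, an order $t>k$ sees $k/2<t/2$ used units and is accepted. For odd $k$, it sees $t-(k+1)/2\ge t/2$ and is rejected. Thus $T$ iterations are needed.

One could instead tabulate the policy on every state reachable in the next $b$ steps. This takes $T/b$ rounds and about $Tb^J$ evaluations, so a near-linear budget leaves the number of rounds nearly linear.

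### 1.2 This paper: the Tube Iteration

Our algorithm maintains a *tube*, a sequence of balls known to contain the true states, and halves its radius in each iteration.

The systems we study never increase the distance between two trajectories. Where distances shrink substantially, an inaccurate starting point does little harm. Where some distance is nearly preserved, the system has a nearly conserved quantity. We show that an inaccurate path can then be *repaired* by simulating a system with one dimension fewer. Combining these two observations gives an induction on dimension.

*Provable speedup for FO:* Every substitutable policy on $J$ nodes can be simulated exactly in $(\log T)^{O(J)}$ rounds (Theorem 3.1). For fixed $J$ and any $M\le T$ processes, the speedup is $M/\mathrm{polylog}\,T$.

*Structure is necessary:* For unrestricted policies, a near-linear budget forces polynomially many rounds, even on two nodes (Proposition 3.2).

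*Provable speedup beyond supply chain:* A polylogarithmic bound also holds for all Euclidean nonexpansive systems of fixed dimension (Theorem 4.1).

These are asymptotic results about the horizon. The overhead grows rapidly with the dimension, and we claim no practical speedup at $J=30$.

### 1.3 Related literature

*Parallel policy simulation:* We use the cost model of Farias et al. (2025). Substitutability is the one-unit case of their Consistency assumption, and we drop their Monotonicity assumption. Their theorem allows arbitrarily many products with binding inventories, so ours does not contain it.

*Parallel discrete event simulation:* Classical time-parallel methods use recurrences with compact associative descriptions (Greenberg et al., 1991), relaxation (Eick et al., 1993), or coupling of sample paths (Andradóttir and Ott, 1995). Our policies need not have a compact description, and their trajectories need not couple.

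Comparator circuits conserve units as our systems do. Their parallel algorithms take time roughly linear in the width, or the square root of the size (Mayr and Subramanian, 1992; Moore and Machta, 2000). Here the width would be the number of units of capacity. Mehra et al. (2026) compute a greedy matching in about $\sqrt n$ rounds of demand queries.

*Parallel-in-time integration:* Solving each time window from many starting points and joining the results goes back to Nievergelt (1964), and to Ladner and Fischer (1980) for finite automata. We use this idea. Each join adds an error, and the purpose of our repair step is to keep these errors from accumulating.

Gonzalez et al. (2025) obtain polylogarithmic parallel time for differentiable systems with a negative Lyapunov exponent, under regularity conditions. Lu et al. (2026) develop a continuous-time theory for exponentially stable systems and list discrete transitions as open. In fixed dimension, we need neither differentiability nor exponential stability.

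Recursion on dimension is familiar from the computation of fixed points of a single nonexpansive map (Shellman and Sikorski, 2003). Our use of the nearest certified point in Section 3.2 is in the spirit of Riesz's rising sun lemma.

## 2. Model and algorithm

Fixing the policy and the disturbances gives a closed-loop system
$$x_{t+1}=f_t(x_t),\qquad 0\le t<T.$$
A *query* evaluates one $f_t$ at one state, and so costs one policy evaluation. A *round* is a batch of queries chosen from the answers to earlier rounds. Write $F_{s,t}=f_{t-1}\circ\dots\circ f_s$. Padding with identity maps, we assume $T=2^L$ with $L\ge1$.

We consider two classes of systems.

**(C) Conservative systems.** Here $f_t:\mathbb Z^d\to\mathbb Z^d$, and one more unit of input yields exactly one more unit of output:
$$f_t(x+e_i)-f_t(x)\in\{e_1,\dots,e_d\}\quad\text{for all }x,i.$$
The norm $\|\cdot\|$ is $\ell_1$. Moving one unit at a time shows that $f_t$ is order preserving and nonexpansive, and that $\mathbf 1^\top(f_t(x)-x)$ does not depend on $x$ (compare Crandall and Tartar, 1980).

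**(E) Euclidean systems.** Here $f_t:\mathbb R^d\to\mathbb R^d$, the norm is $\ell_2$, and $\|f_t(x)-f_t(x')\|\le\|x-x'\|$. We assume exact real arithmetic.

A *tube of radius $\delta$* is a sequence $z_t$ with $\|x_t-z_t\|\le\delta$ for all $t$. The input is $x_0$ and a tube of radius $R$. The bounds depend only logarithmically on $R$, so a crude tube suffices.

In case (C), one round determines the coordinate sum of every $x_t$. Let $S_t$ be the set of lattice points with that sum. Adjusting one coordinate puts $z_t$ in $S_t$ and at most doubles the radius. In case (E), let $S_t=\mathbb R^d$. In both cases put
$$B_t(\rho)=\{w\in S_t:\|w-z_t\|\le\rho\}.$$

A *path* on a window $[s,t]$ is a sequence $y_r\in S_r$, $s\le r\le t$. Its *jumps* and its *residual* are
$$\xi_r(y)=y_r-f_{r-1}(y_{r-1}),\qquad \operatorname{res}(y)=\sum_{r=s+1}^t\|\xi_r(y)\|.$$
The residual can be measured in one round. A *trajectory* is a path with residual zero, from any starting point. For every trajectory $X$, nonexpansiveness gives
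$$\|y_r-X_r\|\le\|y_s-X_s\|+\operatorname{res}(y).\tag{1}$$

**Parameters:** Put $K=2^{54}d^2L^3$. An iteration with tube radius $\delta$ uses
$$\eta\in\Big[\frac{\delta}{2K},\frac{\delta}{K}\Big],\qquad \sigma=50\eta,\qquad g=2^{20}d\eta,\qquad m=128Lg.$$
Thus $m\le2^{-27}\delta$. In case (C) we take $\eta$ to be a multiple of $2d$, which is possible when $\delta\ge2dK$. The following elementary facts are proved in Appendix A.1.

**Lemma 2.1.**

(a) There is an explicit *net* $\mathcal N_t\subset B_t(5\delta)$ containing $z_t$, of size at most $(40dK+1)^d$. Each $w\in B_t(5\delta)$ has a rounding $[w]\in\mathcal N_t$ with $\|[w]-w\|\le\eta$ and $\|[w]-z_t\|\le\|w-z_t\|$.

(b) Any two points of $B_t(\rho)$ are joined by a geodesic in $B_t(\rho)$. In case (C), a geodesic is a shortest sequence of steps $e_i-e_k$, each of length 2.

The algorithm uses a subroutine $\mathrm{Repair}(v,y,u)$. It takes three paths on a window, and either aborts or returns a path with the same starting point as $y$. We construct it in Section 3.1 for (C) and in Section 4 for (E), with the following guarantee.

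**Repair property.** Suppose there are trajectories $X^{-2},\dots,X^2$ on the window with
$$|i-k|g-\eta\le\|X^i_r-X^k_r\|\le|i-k|g\quad\text{for all }i,k,r.\tag{2}$$
Suppose $v,y,u$ start within $\eta$ of $X^{-1},X^0,X^1$ respectively, and each has residual at most $47\eta$. Then $\mathrm{Repair}(v,y,u)$ returns a path with residual at most $15\eta$.

Under these hypotheses, (1) keeps each input path within $\sigma$ of its trajectory. The algorithm does not know the $X^i$. It tries all triples and keeps the best result.

---

**Algorithm 1: One Tube Iteration** (input: a tube of radius $\delta$)

1. **Build paths.** For each dyadic window $W=[s,t]$ and each $p\in\mathcal N_s$, build a path $P_W(p)$ starting at $p$. For windows of length one, take $(p,f_s(p))$. Then, for $\ell=1,\dots,L$, process all windows $W$ of length $2^\ell$ in parallel. Let $W',W''$ be the halves of $W$, meeting at time $\gamma$.

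   * *Glue.* Let $G_W(p)$ follow $P_{W'}(p)$ before $\gamma$ and $P_{W''}(p')$ from $\gamma$ onward. Choose $p'\in\mathcal N_\gamma$ to minimize its residual.
   * *Repair.* Run $\mathrm{Repair}(G_W(p^-),G_W(p),G_W(p^+))$ for all $p^-,p^+\in\mathcal N_s$. Let $P_W(p)$ have the least residual among these outputs and $G_W(p)$.

2. **Certify.** For dyadic $W=[s,t]$, $p\in\mathcal N_s$ and $p'\in\mathcal N_t$, set
$$\kappa_W(p,p')=\min_{q\in\mathcal N_s}\big\{\|p-q\|+\operatorname{res}(P_W(q))+\|P_W(q)_t-p'\|\big\}.$$
For any $s<t$, let $\Gamma_{s,t}(p,p')$ be the least total $\kappa$-cost of a chain of net points from $p$ to $p'$, over all partitions of $[s,t]$ into dyadic windows. Set $\Gamma_{t,t}(p,p')=\|p-p'\|$.

   Call $p\in\mathcal N_s\cap B_s(2\delta)$ *certified for* $[s,t]$ if $\Gamma_{s,t}(p,p')\le\delta/8$ for some $p'$. Fix one such $p'$ as its *target*.

3. **Update.** For each $t$, find $s\le t$ such that $[s,t]$ has a certified point, and either $s=0$ or $[s-1,t]$ has none. Put $w=x_0$ if $s=0$, and $w=f_{s-1}(z_{s-1})$ otherwise. The new center $z'_t$ is the target of the point nearest to $w$ among those certified for $[s,t]$.

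---

The index $s$ in Step 3 exists because $z_t$ is certified for $[t,t]$.

**Correctness:** Applying (1) window by window shows that certificates are sound, whatever Repair returns:
$$\|F_{s,t}(p)-p'\|\le\Gamma_{s,t}(p,p').\tag{3}$$
The work lies in showing that enough points are certified. We do this in Section 3.2, where we prove the following.

**Proposition 2.2.** In either case (C) or (E), if Repair has the Repair property, then Algorithm 1 returns a tube of radius $\delta/2$.

**Termination:** In case (E), we iterate until $\delta$ is below the required accuracy. In case (C), we iterate until $\delta<2dK$. We then query every point of every $B_t(\delta)$ in one round and read off the exact trajectory.

Recursive calls made for unsuitable triples may receive an invalid tube. They follow the same schedule and so have the same cost. A call in case (C) aborts if the trajectory leaves its final table.

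## 3. Tube Iteration and Fulfillment Optimization

There are $J$ nodes with remaining capacities $c_t\in\mathbb Z_{\ge0}^J$. Order $t$ has a context $\omega_t$, which includes any randomness used by the policy. The policy chooses
$$a_t=\pi(c_t,\omega_t)\in\{j:c_{t,j}>0\}\cup\{0\},$$
where $0$ means rejection. Choosing node $j$ uses one unit of its capacity. We also allow exogenous replenishments whose total is polynomial in $T$.

**Assumption (Substitutability):** For all $c,\omega,j$, we have $\pi(c+e_j,\omega)\in\{\pi(c,\omega),j\}$.

The assumption holds whenever the policy maximizes a score $\phi_j(c_j,\omega)$ that is nondecreasing in $c_j$, with a rejection score $\phi_0(\omega)$ and a fixed tie-breaking order. Examples include:

* Balance (Kalyanasundaram and Pruhs, 2000);
* the scoring rule of Mehta et al. (2007), with unit consumption;
* bid prices that rise as a node's own capacity falls;
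* monotone neural scores, including softmax policies sampled with Gumbel noise.

The scores may be discontinuous and may change arbitrarily from order to order.

**Theorem 3.1.** For every substitutable policy and every sequence of orders, the Tube Iteration computes all sequential actions exactly in
$$O(\log T)^{2J+2}$$
rounds. Each round makes at most $T\,(2J\log T)^{O(J^2)}$ policy evaluations.

More generally, let $R\ge1$ and $\Lambda=2+\log_2(TR)$. Every conservative system on $\mathbb Z^d$ can be simulated exactly in $O(\Lambda)^{2d}$ rounds of $T(d\Lambda)^{O(d^2)}$ queries.

To deduce the first statement from the second, add a coordinate $0$ that loses a unit at each rejection. Extend $\pi$ to negative capacities by taking positive parts. Then $f_t$ subtracts $e_{\pi(c^+,\omega_t)}$ and adds the replenishment.

Now add $e_j$ to the input. If the action is unchanged, the output gains $e_j$. Otherwise the action changes from some $a$ to $j$, and the output gains $e_a$. So the system is conservative with $d=J+1$. The constant sequence $z_t=x_0$ is a tube of radius polynomial in $T$, and consecutive states determine the actions.

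The general statement also covers periodic capacity resets and lost sales, with coordinate $0$ absorbing the discarded units.

**Inventory constraints:** Suppose there are also $I$ products with unreplenished stock. Suppose the policy sees stock only through the set of nodes that hold the ordered product, and is substitutable for each such set. We can freeze these sets, simulate, keep the result through the first stock-out, and restart. This takes at most $IJ+1$ applications of Theorem 3.1.

**Necessity of structure:** A fixed number of nodes is not enough by itself, as we show in Appendix A.2.

**Proposition 3.2.** Consider a randomized algorithm that makes at most $Q$ evaluations and, for every capacity-dependent policy on $J$ nodes, returns the sequential actions with probability greater than $1/3$. It needs at least
$$\left\lfloor \frac{T}{J\lceil(3Q+3)^{1/J}\rceil}\right\rfloor$$
rounds. For fixed $J$ and $Q=T^{1+o(1)}$, this is $T^{1-1/J-o(1)}$.

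### 3.1 Proof of special case

We first treat windows on which two trajectories nearly keep their distance. The starting point is that, in a conservative system, all the jumps of a path can be forced into a prescribed direction by solving lower-dimensional problems.

**Lemma 3.3 (Sweep).** Consider case (C) with $d\ge2$. Let $y$ be a path on $[s,t]$ with residual $\rho$, and let $a_r\ne b_r$ be coordinates. By simulating two conservative systems on $\mathbb Z^{d-1}$, we obtain a path $y'$ such that:

* $y'_s=y_s$, and $\|y'_r-y_r\|\le\rho$ for all $r$;
* each $\xi_r(y')$ is a nonnegative multiple of $e_{a_r}-e_{b_r}$.

Both simulated trajectories stay within $\rho$ of the origin. After one preparatory round for each system, a query to it costs one query to the original system.

*Proof.* Split the jumps into positive and negative parts, $\xi_r(y)=\xi_r^+-\xi_r^-$. Let
$$\tau^{b\to a}(w)=w+w_b(e_a-e_b),$$
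which moves the content of coordinate $b$ to coordinate $a$.

First we restore the units that $y$ drops. Set $w_s=0$ and
$$w_r=\tau^{b_r\to a_r}\big(f_{r-1}(y_{r-1}+w_{r-1})-f_{r-1}(y_{r-1})+\xi_r^-\big).$$
This recursion maps $\{w:w_{b_{r-1}}=0\}$ to $\{w:w_{b_r}=0\}$, and both sets are copies of $\mathbb Z^{d-1}$. It is conservative because $\tau^{b\to a}$ sends each unit vector to a unit vector other than $e_b$.

By order preservation, the argument of $\tau$ is nonnegative. By conservation, $\|w_r\|=\sum_{k\le r}\|\xi_k^-\|$. The sequence $\tilde y=y+w$ satisfies
$$\tilde y_r=f_{r-1}(\tilde y_{r-1})+\xi_r^++n_r(e_{a_r}-e_{b_r}),\qquad n_r\ge0.$$

Next we remove the units that $y$ creates. Set $w'_s=0$ and
$$w'_r=\tau^{a_r\to b_r}\big(f_{r-1}(\tilde y_{r-1}+w'_{r-1})-f_{r-1}(\tilde y_{r-1})-\xi_r^+\big).$$
This is again conservative on $\mathbb Z^{d-1}$. The argument of $\tau$ is now nonpositive, so $\tau$ again adds a nonnegative multiple of $e_{a_r}-e_{b_r}$. Also $\|w'_r\|=\sum_{k\le r}\|\xi_k^+\|$.

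Hence $y'=\tilde y+w'$ has jumps of the required form and stays within $\rho$ of $y$. Its jumps have coordinate sum zero, so $y'_r\in S_r$. ∎

A single sweep need not reduce the residual. Two sweeps, aimed at trajectories on opposite sides of the path, do.

**Lemma 3.4 (Conservative repair).** In case (C) with $d\ge2$, the Repair property can be achieved with four conservative simulations on $\mathbb Z^{d-1}$, each with tube radius $3\sigma$, and $O(1)$ further rounds.

*Proof.* Sweep $y$, taking $a_r$ and $b_r$ to index the largest and smallest coordinates of $v_r-y_r$. Call the result $y'$. Sweep $y'$ in the same way using $u_r-y_r$, and return the result $y''$. Abort if one of these differences vanishes or a recursive call aborts.

Assume the hypotheses of the Repair property. Write $V=X^{-1}$, $U=X^1$, $\rho'=\operatorname{res}(y')$ and $\rho''=\operatorname{res}(y'')$.

The vector $v_r-y_r$ has sum zero and norm at least $g-\eta-2\sigma\ge g/2$. Its largest coordinate is therefore at least $g/(4d)\ge5\sigma$, and its smallest is at most $-5\sigma$. So any point within $4\sigma$ of $y_r$ is at most $V_r$ in coordinate $a_r$ and at least $V_r$ in coordinate $b_r$.

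This applies to $y'_r$, which is within $\sigma$ of $y_r$. Each jump of $y'$ therefore reduces the distance to $V$ by its full length. The maps $f_r$ never increase that distance, so
$$\|y'_t-V_t\|\le g+\eta-\rho'.\tag{4}$$
On the other hand, $\|y'_t-V_t\|\ge g-\eta-2\sigma$. Thus $\rho'\le3\sigma$, and $y''$ stays within $4\sigma$ of $y$. The same reasoning, applied to $U$, gives
$$\|y''_t-U_t\|\le g+\eta-\rho''.\tag{5}$$
Lemma 3.3 gives $\|y''_t-y'_t\|\le\rho'$. Combining this with (2), (4) and (5),
$$2g-\eta\le\|U_t-V_t\|\le(g+\eta-\rho'')+\rho'+(g+\eta-\rho').$$
The terms $\rho'$ cancel, leaving $\rho''\le3\eta$. ∎

From here through the proof of Proposition 2.2, we use only nonexpansiveness, Lemma 2.1 and the Repair property. These arguments apply to both (C) and (E).

**Lemma 3.5.** Let $A,A'$ be trajectories on a dyadic window $W=[s,t]$, with $A_r\in B_r(4\delta)$ throughout. Suppose
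$$\|A_s-A'_s\|\ge4Lg\quad\text{and}\quad\|A_t-A'_t\|\ge\|A_s-A'_s\|-\eta.$$
Then $\kappa_W([A_s],[A_t])\le5Lg$.

*Proof.* Along a geodesic from $A_s$ to $A'_s$, mark $4L+1$ points spaced $g$ apart, beginning at $A_s$. Let $X^{-2L},\dots,X^{2L}$ be their trajectories. They stay within $4Lg\le\delta$ of $A$, so they can be rounded to the nets at all times.

These trajectories satisfy (2). The upper bound is nonexpansiveness. For the lower bound, if $i<k$ then
$$\|A_r-A'_r\|\le\|A_r-X^i_r\|+\|X^i_r-X^k_r\|+\|X^k_r-A'_r\|.$$
Equality holds at $r=s$, each term on the right is nonincreasing, and the left side loses at most $\eta$. So the middle term loses at most $\eta$.

We claim that for every dyadic subwindow $Z=[\alpha,\beta]$ of length $2^\ell$,
$$\operatorname{res}\big(P_Z([X^i_\alpha])\big)\le15\eta\quad\text{whenever }|i|\le L-\ell.$$
For $\ell=0$ the residual is zero. Let $\ell\ge1$, let $\gamma$ be the midpoint of $Z$, and take $k\in\{i-1,i,i+1\}$.

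By induction and (1), the stored path from $[X^k_\alpha]$ on the first half ends within $16\eta$ of $X^k_\gamma$, and so within $17\eta$ of $[X^k_\gamma]$. Continuing from $[X^k_\gamma]$ is one of the options when gluing. Hence
$$\operatorname{res}\big(G_Z([X^k_\alpha])\big)\le15\eta+17\eta+15\eta=47\eta.$$
The trajectories $X^{i-2},\dots,X^{i+2}$ exist because $|i|+2\le L+1\le2L$. The Repair property now proves the claim.

Finally, take $Z=W$ and $i=0$, and use $q=[X^0_s]$ in the definition of $\kappa_W$. Since $X^0$ stays within $2Lg$ of $A$,
$$\kappa_W([A_s],[A_t])\le(2Lg+2\eta)+15\eta+(2Lg+17\eta)\le5Lg.\qquad∎$$

### 3.2 The general setting

We now allow arbitrary windows and arbitrary loss of distance. If even a constant fraction of a short distance survives, the algorithm finds a certificate.

**Lemma 3.6.** Let $A,A'$ be trajectories on any window $[s,t]$, with $A_s\in B_s(2\delta)$. If $\|A_s-A'_s\|=m$ and $\|A_t-A'_t\|\ge m/32$, then $[A_s]$ is certified for $[s,t]$.

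*Proof.* By Lemma 2.1, $[A_s]\in B_s(2\delta)$. The case $s=t$ is then immediate, so let $s<t$. The trajectory $A$ stays within $3\delta$ of the true trajectory, so $A_r\in B_r(4\delta)$. Also $\|A_r-A'_r\|\ge m/32=4Lg$ throughout.

Call a dyadic subwindow of $[s,t]$ *calm* if it has length one, or if $\|A_r-A'_r\|$ drops by at most $\eta$ on it. Every calm window $Z=[\alpha,\beta]$ satisfies
$$\kappa_Z([A_\alpha],[A_\beta])\le5Lg.$$
For length one, the choice $q=[A_\alpha]$ gives cost at most $2\eta$. Otherwise Lemma 3.5 applies.

The maximal calm windows partition $[s,t]$, and we count them through their dyadic parents. Fix one of the $L$ possible parent lengths. At most $m/\eta$ parents of that length lie in $[s,t]$ and fail to be calm, and each has two children. At most two parents extend outside $[s,t]$ while having a child inside it, and each has one such child.

The partition therefore has at most $L(2m/\eta+2)\le3Lm/\eta$ windows. This bound also covers the case where it is the single window $[0,T]$. Consequently,
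$$\Gamma_{s,t}([A_s],[A_t])\le\frac{15L^2gm}{\eta}\le2^{51}d^2L^3\eta\le\frac\delta8.\qquad∎$$

So wherever a certificate is missing, the system must contract.

**Lemma 3.7.** Let $w,w'\in B_s(2\delta)$. Suppose no point certified for $[s,t]$ is strictly closer to $w$ than $w'$ is. Then
$$\|F_{s,t}(w)-F_{s,t}(w')\|\le\frac{\|w-w'\|}{32}+m.$$

*Proof.* Take a geodesic from $w$ to $w'$ in $B_s(2\delta)$. Cut it into pieces of length $m$, followed by a remainder shorter than $m$. If a full piece starts at $q$, then
$$\|w-[q]\|\le\|w-w'\|-m+\eta<\|w-w'\|.$$
So $[q]$ is not certified. By Lemma 3.6, the images of the endpoints of this piece are less than $m/32$ apart. Sum over the full pieces, and use nonexpansiveness on the remainder. ∎

**Proof of Proposition 2.2.** Fix $t$, and let $s$ and $w$ be as in Step 3.

If $s=0$, then $w=x_0\in B_0(2\delta)$ and $F_{0,t}(w)=x_t$. If $s>0$, then $\|w-x_s\|\le\delta$, so again $w\in B_s(2\delta)$. In that case $[s-1,t]$ has no certified point, and we apply Lemma 3.7 on this window to $x_{s-1}$ and $z_{s-1}$. In both cases,
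$$\|x_t-F_{s,t}(w)\|\le\delta/32+m.$$

Let $p$ be the certified point nearest to $w$. Since $\|w-p\|\le4\delta$, Lemma 3.7 gives
$$\|F_{s,t}(w)-F_{s,t}(p)\|\le\delta/8+m.$$
By (3), $\|F_{s,t}(p)-z'_t\|\le\delta/8$. Adding the three bounds,
$$\|x_t-z'_t\|\le9\delta/32+2m\le\delta/2.\qquad∎$$

**Proof of Theorem 3.1.** We induct on $d$. For $d=1$, each $f_t$ is a translation and one round suffices. For $d\ge2$, Lemma 3.4 and the induction hypothesis supply Repair. By Proposition 2.2, $O(\Lambda)$ iterations and the final tabulation give the exact trajectory. Recursive calls have horizon at most $T$ and radius $3\sigma\le R$, so the same $\Lambda$ serves at every depth.

Let $D_d$ be the number of rounds, and let $Q_d$ be the largest number of queries per time-step in a round. Each iteration has $L$ levels. Within a level, the windows use disjoint time-steps and all triples are repaired simultaneously. Therefore
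$$D_d\le O(\Lambda^2)(D_{d-1}+1),\qquad Q_d\le O\big((40dK+1)^{3d}\big)(Q_{d-1}+1).$$
These give $D_d=O(\Lambda)^{2d}$ and $Q_d=(d\Lambda)^{O(d^2)}$. ∎

**Other computation:** The work outside the policy is also near-linear. On a dyadic window, $\Gamma$ is the minimum of $\kappa_W$ and the min-plus product of the matrices $\Gamma$ for its halves. On any other window it is a product of $O(L)$ such matrices. Step 3 finds $s$ by bisecting between a start time with no certified point and one with a certified point, which needs no monotonicity. In total the algorithm performs $T(d\Lambda)^{O(d^2)}$ arithmetic operations.

## 4. RL problems beyond Supply Chain

Conservation of units entered the analysis of an iteration only through Repair. We now construct Repair from Euclidean geometry.

**Theorem 4.1.** Let $f_0,\dots,f_{T-1}$ be nonexpansive maps of Euclidean $\mathbb R^d$. Given a tube of radius $R$ and $0<\varepsilon\le R$, put $\Lambda=2+\log_2(TR/\varepsilon)$. The Tube Iteration computes every $x_t$ to within $\varepsilon$ in $O(\Lambda)^{2d}$ rounds of $T(d\Lambda)^{O(d^2)}$ queries.

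The theorem covers any closed loop that is nonexpansive in a known quadratic norm, including loops that never forget their initial state. It also covers projected gradient descent on a sequence of $\beta$-smooth convex losses with step sizes at most $2/\beta$, such as the online learning of bid prices from smoothed duals.

**Lemma 4.2 (Euclidean repair).** In case (E), the Repair property can be achieved with one Euclidean simulation in dimension $d-1$, with tube radius $2\sigma$ and accuracy $\eta/T$, and $O(1)$ further rounds.

*Proof.* Put $n_r=u_r-v_r$, and abort if some $n_r$ is zero. Define
$$h_s=0,\qquad h_r=h_{r-1}-\langle\xi_r(y),n_r\rangle,\qquad H_r=\{p:\langle p-y_r,n_r\rangle=h_r\}.$$
Let $\Pi_r$ be the orthogonal projection onto the hyperplane $H_r$, and consider
$$p_s=y_s,\qquad p_{r+1}=\Pi_{r+1}f_r(p_r).$$
In orthonormal coordinates on the hyperplanes, this is a Euclidean system of dimension $d-1$. Simulate it with tube centers $\Pi_ry_r$, and return the result, keeping the starting point $y_s$ exact.

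Assume the hypotheses of the Repair property. We show that $p$, viewed as a path of the original system, has residual at most $13\eta$.

*An energy estimate.* Let $w$ be any path on $[s,\tau]$ that starts at $y_s$, has residual at most $\sigma$, and stays within $\sigma$ of $X^0$. Let $E_r(w)$ be the sum of the squared lengths of the four edges of the polygonal line
$$X^{-2}_r,\ v_r,\ w_r,\ u_r,\ X^2_r.$$
Applying $f_r$ to all five points lengthens no edge. Let $\Delta_r(w)\ge0$ be the resulting decrease of this energy.

Put $\bar e_r=(X^2_r-X^{-2}_r)/4$. Any four edges $\epsilon_1,\dots,\epsilon_4$ leading from $X^{-2}_r$ to $X^2_r$ satisfy
$$\sum_k\|\epsilon_k\|^2=4\|\bar e_r\|^2+\sum_k\|\epsilon_k-\bar e_r\|^2.\tag{6}$$
By (2), $4\|\bar e_r\|^2\ge4g^2-2g\eta$. The line through all five $X^i_r$ has energy at most $4g^2$, so each of its edges is within $\sqrt{2g\eta}$ of $\bar e_r$. Each edge of our line is therefore within
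$$\theta=\sqrt{2g\eta}+2\sigma$$
of $\bar e_r$.

Jumps move only the three inner vertices, and each such vertex belongs to two edges. Apply (6) before and after the jumps, together with $\|a\|^2-\|b\|^2\le2\|a\|\|a-b\|$. The jumps at time $r$ increase the energy by at most
$$4\theta\big(\|\xi_r(v)\|+\|\xi_r(w)\|+\|\xi_r(u)\|\big).$$
The energy starts at no more than $4(g+2\eta)^2$, and by (6) it never falls below $4g^2-2g\eta$. For $\tau<t$, telescoping gives
$$\sum_{r=s}^{\tau}\Delta_r(w)\le18g\eta+16\eta^2+12\sigma\theta.\tag{7}$$

*The size of a projection.* Since $p_r\in H_r$, the definition of $h_{r+1}$ gives
$$\|n_{r+1}\|\,\|\xi_{r+1}(p)\|=\big|\langle f_r(p_r)-f_r(y_r),n_{r+1}\rangle-\langle p_r-y_r,n_r\rangle\big|.$$
Here $n_{r+1}=f_r(u_r)-f_r(v_r)+\xi_{r+1}(u)-\xi_{r+1}(v)$. We also have the identity
$$2\langle p-y,u-v\rangle=\|p-v\|^2-\|p-u\|^2-\|y-v\|^2+\|y-u\|^2.$$
Under $f_r$, none of these four squared distances increases, and their decreases sum to at most $\Delta_r(p)+\Delta_r(y)$. Therefore
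$$\|n_{r+1}\|\,\|\xi_{r+1}(p)\|\le\frac{\Delta_r(p)+\Delta_r(y)}2+\|p_r-y_r\|\big(\|\xi_{r+1}(u)\|+\|\xi_{r+1}(v)\|\big).\tag{8}$$

*Induction in time.* Suppose $p$ has residual at most $13\eta$ on $[s,\tau]$, where $\tau<t$. This holds for $\tau=s$. By (1), $p$ stays within $14\eta\le\sigma$ of $X^0$ on that window. Thus (7) applies to both $p$ and $y$, and $\|p_r-y_r\|\le2\sigma$ there.

By (2), $\|n_r\|\ge2g-\eta-2\sigma\ge3g/2$. Summing (8) over $s\le r\le\tau$ bounds the residual of $p$ on $[s,\tau+1]$ by
$$\frac{18g\eta+16\eta^2+12\sigma\theta+4\sigma^2}{3g/2}\le\frac{19g\eta}{3g/2}<13\eta.$$
The first inequality reads $600\sqrt{2G}+70016\le G$ with $G=g/\eta$, which holds for all $G\ge2^{20}$. This completes the induction.

In particular $\|p_r-\Pi_ry_r\|\le\|p_r-y_r\|\le2\sigma$, so the recursive call receives a valid tube. Its error of $\eta/T$ per state adds at most $2\eta$ to the residual, for a total of at most $15\eta$. ∎

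**Proof of Theorem 4.1.** Dimension zero is trivial. For $d\ge1$, Lemma 4.2 and induction supply Repair, and Proposition 2.2 reaches accuracy $\varepsilon$ in $O(\Lambda)$ iterations. In every recursive call, the ratio of radius to accuracy is at most $100T$. The recurrences in the proof of Theorem 3.1 therefore apply unchanged. ∎

## 5. Future Work

**Dependence on the number of nodes:** We do not know the best exponent of $\log T$ as a function of $J$. Most of the work goes into trying every triple of net points, and a practical variant would need to find a few useful triples adaptively.

**Many products:** Our reduction for inventory constraints costs a factor of $IJ+1$. It remains to determine which capacity-dependent policies allow a bound independent of $I$.

**Other geometries:** Proposition 2.2 uses only nonexpansiveness, nets and geodesics. Extending the theorems to another norm therefore reduces to constructing Repair. The $\ell_\infty$ norm, which governs max-plus models of production and queueing, is the natural next case.

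## A. Appendix

### A.1 Proof of Lemma 2.1

(a) Put $q=\eta/(2d)$ and $\mathcal N_t=B_t(5\delta)\cap(z_t+q\mathbb Z^d)$. Its size is at most $(10\delta/q+1)^d\le(40dK+1)^d$.

Round each coordinate of $w-z_t$ toward zero to a multiple of $q$. This moves the point by less than $dq$, which settles case (E).

In case (C), the coordinate sum was zero and is now a multiple of $q$ of absolute value less than $dq$. Restore it to zero by shrinking coordinates of the same sign as this sum, in steps of $q$. The total movement is less than $2dq=\eta$, and no coordinate grows in absolute value.

(b) In case (E), use the line segment.

In case (C), moving monotonically from $w$ to $w'$ takes equally many unit increments and unit decrements. Each changes the distance to $z_t$ by $\pm1$. Within a coordinate, the moves that decrease this distance come first.

We can therefore order all increments so that those decreasing the distance come first, and likewise all decrements. Pair the $k$th increment with the $k$th decrement. Along the resulting geodesic, the distance to $z_t$ is a convex sequence, so it is largest at an endpoint. ∎

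### A.2 Proof of Proposition 3.2

We use a round-by-round hiding argument of the kind used by Nemirovski (1994). By averaging, it suffices to consider a deterministic algorithm on a random instance.

Put $h=\lceil(3Q+3)^{1/J}\rceil$ and $B=\lfloor T/(Jh)\rfloor$. Give each node capacity $T$, and let $\omega_t=t$. Divide the first $BJh$ orders into $B$ blocks, each consisting of $J$ groups of $h$ orders.

Draw $n_1,\dots,n_B$ independently and uniformly from $\{0,\dots,h-1\}^J$. In group $j$ of block $k$, assign the first $n_{k,j}$ orders to node $j$ and reject the rest. Reject all orders after block $B$. This defines actions $a_t$ and states $c_t$. Let the policy return $a_t$ on input $(c_t,t)$ and reject on every other input.

Suppose the algorithm uses $D<B$ rounds. Consider a modified run in which round $k$ receives true answers for times in blocks $1,\dots,k$, and the answer "reject" for all later times. The queries in round $k$ of this run depend only on $n_1,\dots,n_{k-1}$.

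For a time $t$ after block $k$, the state $c_t$ is uniform on $h^J$ values, given all $n_i$ with $i\ne k$. Each query is therefore answered incorrectly with conditional probability at most $h^{-J}$. The two runs agree until the first incorrect answer, so they differ with probability at most $Qh^{-J}$.

The output of the modified run depends only on $n_1,\dots,n_D$. The true actions determine $n_B$, so this output is correct with probability at most $h^{-J}$. The real run therefore succeeds with probability at most $(Q+1)h^{-J}\le1/3$. ∎
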